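# Representing Higher-Order Interactions with Restricted Boltzmann Machines at the Parameter-Counting Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

A restricted Boltzmann machine (RBM) has only pairwise couplings and creates higher-order interactions among its $n$ visible units through hidden units. How many hidden units are needed to represent all interactions of order at most $k$? Parameter counting gives a lower bound of about $\binom nk/n$. The best known upper bounds use Turán covering systems, which cannot reach this value for any fixed $k\ge2$. We show that the lower bound is asymptotically exact whenever $18\le k=o(n)$. In particular, for each fixed $k\ge18$, the minimum number of hidden units is $(1+o(1))n^{k-1}/k!$. The proof uses hidden units whose activation indicators contain several top-order monomials, arranged so that almost every weight controls a different interaction. As applications, we obtain the asymptotically optimal size of one-hidden-layer ReLU networks and of $y$-linear quadratizations for degree-$k$ polynomials on the Boolean cube.

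## 1 Introduction

Montúfar and Rauh (2017) asked how large an RBM must be to contain the model of all $k$-th order interactions. They commented on their upper bound as follows:

> However, Theorem 11 is based on upper bounds on a specific type of coverings and we suspect that it can be further improved, at least in some special cases, even if not reaching the hard lower bounds coming from parameter counting. (Remark 13)

We show that these lower bounds are reached asymptotically.

The problem setup is as follows. For $x\in\{0,1\}^n$ and $S\subseteq[n]=\{1,\dots,n\}$, write $x_S=\prod_{i\in S}x_i$. Let $\mathcal P_k$ be the span of the monomials $x_S$ with $|S|\le k$. Its dimension is $N_{n,k}=\sum_{j\le k}\binom nj$, and $\mathcal P_1$ is the space of affine functions. The *$k$-interaction model* consists of the distributions $p\propto e^{q}$ with $q\in\mathcal P_k$. An RBM with $m$ hidden units represents the distributions

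$$
p(x)\propto\exp\Big(\ell_0(x)+\sum_{j=1}^m\log\big(1+e^{\ell_j(x)}\big)\Big),\qquad \ell_0,\dots,\ell_m\in\mathcal P_1. \tag{1}
$$

**Definition 1.** Let $m(n,k)$ be the smallest $m$ such that the closure of the family (1) contains the $k$-interaction model.

The family (1) is a rational image of its $(m+1)(n+1)-1$ exponentiated weights, and taking the closure of a semialgebraic set does not increase its dimension. The $k$-interaction model has dimension $N_{n,k}-1$. This gives the parameter-counting bound

$$
m(n,k)\ \ge\ \frac{N_{n,k}}{n+1}-1. \tag{2}
$$

For $2\le k=o(n)$, the right-hand side is $(1+o(1))\binom n{k-1}/k$.

For upper bounds, Younes (1996) used one hidden unit per interaction. Montúfar and Rauh (2017) showed that one unit can control all the monomials $x_Sx_e$ with a common root $S$. A *Turán system* for $j$-sets is a family of $(j-1)$-subsets of $[n]$ such that every $j$-subset contains a member. If $T(n,j)$ is the least size of such a family, their result reads

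$$
m(n,k)\ \le\ \sum_{j=2}^kT(n,j). \tag{3}
$$

Their general estimates of (3) exceed (2) by a factor of order $\min(k,\log n)$. The Turán systems of Pikhurko (2025) reduce this factor to an absolute constant. To our knowledge, this is the best previously available bound for large $k$. Anthony et al. (2017) used Turán systems in a similar way for pseudo-Boolean optimization. Other work concerns efficient representations of special distributions (Martens et al., 2013), the dimension of the RBM (Cueto et al., 2010; Montúfar and Morton, 2017), and the statistics of the interactions that an RBM induces (di Sarra and Roudi, 2026). These results do not determine $m(n,k)$.

Our contributions are the following:

1. In Section 2, we prove that (2) is asymptotically exact whenever $18\le k=o(n)$. For fixed $k$, where the RBM has polynomial size, the construction is deterministic and has a power-saving error term.
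2. In Subsection 2.3, we observe that for each fixed $k\ge18$ this beats (3) by a constant factor, whatever the unknown values of the Turán numbers are.
3. In Section 3, we derive the same sharp asymptotics for ReLU networks and for $y$-linear quadratizations.

## 2 Attaining the Parameter Count via Multi-Term Gates

Subsection 2.1 gives an overview and Subsection 2.2 an example of the mechanism. Subsection 2.3 discusses implications, and Subsection 2.4 contains the precise statements.

### 2.1 Overview

#### 2.1.1 Spanning Systems

A *gate* is an affine function $h$ with no zero on the cube. We write $\mathbf 1_h$ for the indicator of $\{h>0\}$ and $h_+=\max(h,0)$.

With its gate frozen, a unit is linear in its weights and ranges over the space $\mathbf 1_h\mathcal P_1$. Representing a target then becomes a question of linear span. This observation underlies the tropical dimension formula of Cueto et al. (2010) and the convergence analysis of gated layers by Kawaguchi et al. (2022).

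Freezing a gate in an RBM has a cost. It adds a large multiple of $h_+$ to the log-probability. Since (1) has no negative output weights, this term must be cancelled by other units. The next definition accounts for both the span and the cancellation.

Call a family $\mathcal C$ of subsets of $[n]$ *accessible* if $\emptyset\in\mathcal C$ and every nonempty $S\in\mathcal C$ has an element $i$ with $S\setminus\{i\}\in\mathcal C$. Let $W(\mathcal C)=\sum_{S\in\mathcal C}x_S\mathcal P_1$.

**Definition 2.** A *spanning system of order $k$* is a finite family $\mathcal H$ of gates together with an accessible family $\mathcal C$ such that

- (a) $h_+\in W(\mathcal C)$ for every $h\in\mathcal H$, and
- (b) $\mathcal P_k\subseteq W(\mathcal C)+\sum_{h\in\mathcal H}\mathbf 1_h\mathcal P_1$.

Its *size* is $|\mathcal H|+|\mathcal C|$.

A spanning system of size $m$ yields $m(n,k)\le m$ (Proposition 1). The covering construction is the case $\mathcal H=\emptyset$. In our systems, $\mathcal C$ is a vanishing fraction of the total.

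#### 2.1.2 Optimal Size

**Theorem 1.** *Let $k=k(n)$ satisfy $k\ge18$ and $k/n\to0$. Then, as $n\to\infty$,*

$$
m(n,k)=(1+o(1))\,\frac{N_{n,k}}{n+1}.
$$

Thus one weight per interaction is asymptotically both necessary and sufficient.

### 2.2 Illustrative Example

Consider the gate $h=y-y'+2u_1+u_0-\frac32$ on four binary variables. A direct computation gives

$$
\mathbf 1_h=u_0u_1(y'-y)+(\text{monomials that omit }u_0\text{ or }u_1).
$$

We call $y,y'$ *twins* and $u_0,u_1$ *helpers*. Suppose each variable has only a few possible twins, while the helpers range over all variables. Then the monomials that omit a helper are shared by many gates, so they can be put into $\mathcal C$ at negligible cost. The gate acts as the two-term form $u_0u_1(y'-y)$. With $r$ pairs of twins and some further factors, we obtain a form $\pi$ of degree $k-1$ with $2^r$ terms.

If $\pi$ is a single monomial $x_S$, then $\pi x_e$ serves the interaction $S\cup\{e\}$, and the root $S$ is the same for every $e$. This is why covering constructions lead to Turán's problem. If $\pi$ has several terms, we can order the monomials so that the term of $\pi$ that leads in $\pi x_e$ *depends on $e$*. For fixed $k$, we use this freedom to make almost all the leading monomials distinct.

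### 2.3 Implications

The bound of de Caen (1983) gives $T(n,k)\ge(1-o(1))\binom n{k-1}/(k-1)$ for fixed $k$. Hence the right-hand side of (3) asymptotically exceeds the parameter count by a factor of at least $k/(k-1)$. Theorem 1 shows that, for $k\ge18$, this loss comes from the covering method and not from the RBM. No progress on Turán's problem could give our result for fixed $k$ through (3).

Theorem 1 also does not follow from dimension counting. Here the RBM has dimension far below $2^n-1$. To contain the $k$-interaction model, it must match all coefficients of order at most $k$, at every magnitude, while making all higher-order coefficients vanish. The theorem says that the second requirement is asymptotically free.

### 2.4 Details and Formalization of Theorem 1

#### 2.4.1 From Spanning Systems to Hidden Units

**Proposition 1.** *Suppose there is a spanning system of order $k$ and size $m$. Then every $q\in\mathcal P_k$*

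- *(i) equals $\ell_0+\sum_{j=1}^m(\ell_j)_+$ for some $\ell_0,\dots,\ell_m\in\mathcal P_1$, and*
- *(ii) is a uniform limit of functions $\ell_0+\sum_{j=1}^m\log(1+e^{\ell_j})$ with $\ell_0,\dots,\ell_m\in\mathcal P_1$.*

*In particular, $m(n,k)\le m$.*

The proofs of the results in this subsection and in Section 3 are in Appendix A.

#### 2.4.2 Fixed Order

**Theorem 2.** *For every fixed $k\ge18$ there is $\delta_k>0$ such that, for all large $n$, there is a spanning system of order $k$ and size at most*

$$
\frac{n^{k-1}}{k!}+O_k\big(n^{k-1-\delta_k}\big).
$$

#### 2.4.3 Growing Order

**Theorem 3.** *If $k\to\infty$ and $k/n\to0$, there is a spanning system of order $k$ and size at most $(1+o(1))\binom n{k-1}/k$.*

Every subsequence of $k(n)$ has a further subsequence that is constant or tends to infinity. Theorem 1 therefore follows from (2), Proposition 1, and Theorems 2 and 3.

## 3 Application to ReLU Networks and Quadratization

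Let $m_{\mathrm{ReLU}}(n,k)$ be the least width $m$ such that every $q\in\mathcal P_k$ is computed exactly on the cube by a network $\ell_0+\sum_{j\le m}a_j(\ell_j)_+$ with $a_j\in\mathbb R$ and $\ell_j\in\mathcal P_1$.

Higher-order energies are often minimized by reducing them to quadratic ones. A *$y$-linear quadratization* (Anthony et al., 2017) is a reduction in which the auxiliary variables do not interact with each other:

$$
q(x)=\min_{y\in\{0,1\}^m}\Big(q_2(x)+\sum_{j=1}^my_j\ell_j(x)\Big),\qquad q_2\in\mathcal P_2,\ \ell_j\in\mathcal P_1.
$$

Let $m_{\mathrm{quad}}(n,k)$ be the least $m$ that suffices for all $q\in\mathcal P_k$.

**Theorem 4.** *If $18\le k=o(n)$, then both $m_{\mathrm{ReLU}}(n,k)$ and $m_{\mathrm{quad}}(n,k)$ equal $(1+o(1))N_{n,k}/(n+1)$.*

The upper bound for ReLU networks holds with every output weight equal to one.

## 4 Conclusion

We determined the asymptotically minimal size of an RBM containing the $k$-interaction model for $18\le k=o(n)$. It equals the parameter count.

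Our analysis does not cover the orders $2\le k\le17$ or orders proportional to $n$. The constant 18 arises because each gate must hold enough twins and helpers, and we do not claim that it is best possible. The exponent $\delta_k$ is very small, so the result is asymptotic. Whether the covering bound is asymptotically optimal for cubic interactions remains open.

## Appendix A: Proofs

We prove Proposition 1 in A.1 and construct the gates in A.2. Theorems 2, 3 and 4 are proved in A.3, A.4 and A.5. We identify a variable with its index, and a function on the cube with its multilinear polynomial.

### A.1 Proof of Proposition 1

Let $\varphi(t)$ be $t_+$ or $\log(1+e^t)$. For a gate $h$ and $\ell\in\mathcal P_1$,

$$
\varphi(\lambda h+\ell)-\lambda h_+-\mathbf 1_h\ell\to0\qquad(\lambda\to\infty) \tag{4}
$$

uniformly on the cube. For $\varphi(t)=t_+$, the left-hand side is zero for all large $\lambda$.

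We first represent an arbitrary $g=\sum_{S\in\mathcal C}x_S\ell_S\in W(\mathcal C)$, using the star units of Montúfar and Rauh (2017, Lemma 5). The gate $h^S=\sum_{i\in S}x_i-|S|+\frac12$ has indicator $x_S$ and positive part $x_S/2$.

Process the nonempty $S\in\mathcal C$ in order of decreasing size. Choose $i\in S$ with $S\setminus\{i\}\in\mathcal C$. Replace $x_S\ell_S$ by $\varphi(\lambda_Sh^S+\ell_S)$, and subtract $\lambda_Sx_i/2$ from $\ell_{S\setminus\{i\}}$, which has not yet been processed. By (4), for large $\lambda_S$ this changes the sum by an arbitrarily small amount, and by zero in the ReLU case. At the end we have $|\mathcal C|-1$ units and an affine function.

Now let $q\in\mathcal P_k$. By (b), $q=g+\sum_h\mathbf 1_h\ell_h$ with $g\in W(\mathcal C)$. By (4),

$$
\sum_{h\in\mathcal H}\varphi(\lambda h+\ell_h)+\Big(g-\lambda\sum_{h\in\mathcal H}h_+\Big)\to q,
$$

with equality for large $\lambda$ in the ReLU case. Fix a large $\lambda$. By (a), the term in parentheses lies in $W(\mathcal C)$, so the first step represents it. Unused units can be made constant. ∎

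### A.2 Gates with a Prescribed Top Form

The next lemma uses the standard device of merging linear equations into one exact threshold (see Hansen and Podolskii, 2010).

**Lemma 1.** *Let $y$ be a tuple of variables, let $u_0,\dots,u_b$ be helpers, and let $U$ be a set of further variables, all distinct. Consider a finite system of affine equations in $y$ and $u=(u_1,\dots,u_b)$ with integer coefficients. Put*

$$
\Psi(y)=\sum_{u\in\{0,1\}^b:\ (y,u)\text{ is a solution}}(-1)^{b-|u|}.
$$

*Then there is a gate $h$ such that $h_+$ is $x_U$ times a function of $(y,u_0,u)$, and*

$$
\mathbf 1_h=x_U\big(u_0u_1\cdots u_b\,\Psi(y)+\rho(y,u_0,u)\big), \tag{5}
$$

*where every monomial of $\rho$ omits at least one helper.*

*Proof.* Write the equations as $E_i=0$. For a large integer $L$, the integer-valued affine function $E=\sum_iL^iE_i$ vanishes at a binary point exactly when all the $E_i$ do.

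The gate $h^0=E+u_0-\frac12$ has indicator $\mathbf 1\{E\ge1\}+u_0\mathbf 1\{E=0\}$. The first term does not involve $u_0$. By Möbius inversion in $u$, the coefficient of $u_1\cdots u_b$ in $\mathbf 1\{E=0\}$ is $\Psi(y)$. Take $h=h^0-L'\sum_{i\in U}(1-x_i)$ with an integer $L'>\max|h^0|$. ∎

We use two instances of the lemma.

**Product gates** have $r+1$ helpers. Take the equations $y_s-y_s'+2u_s=1$ for $s\in[r]$. Then

$$
\Psi=\prod_{s=1}^r\big(\mathbf 1\{y_s-y_s'=-1\}-\mathbf 1\{y_s-y_s'=1\}\big)=\prod_{s=1}^r(y_s'-y_s). \tag{6}
$$

**Sum gates** have $3t+1$ helpers. Given $\zeta\in\{\pm1\}^t$, let $\tilde y_i=y_i$ if $\zeta_i=1$, and $\tilde y_i=1-y_i$ otherwise. Take the equations $\tilde y_i=u_i+u_i'$ and $u_i'=u_i''$ for $i\in[t]$, together with $\sum_{i=1}^tu_i=1$. There is one solution for each $i$ with $\tilde y_i=1$. In each solution an odd number of these $3t$ helpers equal one. Hence

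$$
\Psi=\pm\sum_{i=1}^t\zeta_iy_i+\text{constant}. \tag{7}
$$

### A.3 Proof of Theorem 2

We begin with the idea of the proof. The variables are divided into ordered classes, and each variable receives a color and a position in a grid. A gate uses $k-1$ classes, so the class of a multiplier $x_e$ can be inserted in $k$ places. Lemma 2 is a finite statement about colors. It prescribes which term of each gate should lead for each of the $k$ places. The grid positions then supply an order on monomials in which the prescribed terms do lead.

Fix $k\ge18$ and set

$$
a=\lceil\log_2k\rceil,\qquad A=2^a,\qquad r=a+3,\qquad\Sigma=\mathbb Z_k\times\{0,1\}.
$$

Then

$$
k\le A<2k,\qquad 2r+2\le k,\qquad 4r\le A. \tag{8}
$$

For $a=5$, the last two inequalities read $18\le k$ and $32\le32$. For $a\ge6$, they follow from $2a+8\le2^{a-1}<k$.

A *box* is a product subset of $\Sigma^{k-1}$ whose first $r$ factors have two elements and whose other factors have one. For $c\in\Sigma^k$, let $c_{-j}$ denote $c$ with its $j$-th coordinate deleted.

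**Lemma 2.** *There are an indexed family $\mathcal B$ of $|\Sigma|^{k-1}/k$ boxes, with repetitions allowed, and corners $\gamma_j(B)\in B$ for $j\in[k]$ and $B\in\mathcal B$, such that every $c\in\Sigma^k$ satisfies $c_{-j}=\gamma_j(B)$ for some $j$ and $B$.*

*Proof.* Call the two components of a color its *residue* and its *bit*, and write $c_s=(z_s,\beta_s)$. Say that $j$ *covers* $c$ if $c_{-j}=\gamma_j(B)$ for some $B$.

*Step 1: the boxes.* A box is indexed by $(i,z',\kappa,\tau)$, where $0\le i<A$, $z'\in\mathbb Z_k$ and $\kappa\in\{0,1\}$.

- Its first residue ranges over $\{\lfloor ik/A\rfloor,\lfloor ik/A\rfloor+1\}\subset\mathbb Z_k$.
- Its second residue ranges over $\{z',z'+1\}$.
- Its bits in coordinates $3,\dots,r$ are free.
- The index $\tau$ fixes all remaining components, and takes all possible values.

The index $\kappa$ only distinguishes two copies of a box. The number of boxes is

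$$
A\cdot k\cdot2\cdot\big(2^2k^{r-2}(2k)^{k-1-r}\big)=(2k)^{k-1}/k.
$$

Our rules for choosing corners do not depend on $\tau$.

Consider the real intervals $I_i=[ik,ik+k)$ for $0\le i<A$ and $J_z=[zA,zA+A)$ for $0\le z<k$. Let $\omega(i,z)$ be the length of $I_i\cap J_z$. It is positive only if $z$ is one of the two first residues allowed for $i$.

Define $\mu(i)$ by $ik+k/2\in J_{\mu(i)}$, and put $g(z)=|\mu^{-1}(z)|$. By (8), $\omega(i,\mu(i))\ge k/2$ and $g(z)\in\{1,2\}$. Let $\nu(i)\in\{1,2\}$ be the rank of $i$ within $\mu^{-1}(\mu(i))$.

*Step 2: the corners for $j\le r$.* Let $\Omega=\{0,1\}^{\{3,\dots,r\}}$. This cube has $2A$ vertices and $A$ edges in each direction. Choose pairwise disjoint edges $e_{j,1},e_{j,2}$ for $j\in[r]$, with $e_{j,1}$ and $e_{j,2}$ in direction $\max(j,3)$. A greedy choice succeeds, because the earlier edges meet at most $2(2r-1)<A$ edges of any given direction.

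For $j\le r$, coordinates $3,\dots,r$ of $c_{-j}$ are the coordinates $\{3,\dots,r+1\}\setminus\{\max(j,3)\}$ of $c$. Choosing the free bits of $\gamma_j(B)$ therefore means choosing an edge of $\Omega$ in direction $\max(j,3)$ and a value of $\beta_{r+1}$. For $B=(i,z',\kappa,\tau)$, we choose the edge $e_{j,\nu(i)}$, the value $\kappa$, the first residue $\mu(i)$, and the second residue $z'$.

Since $z'$, $\kappa$ and $\tau$ take all values, $j$ covers $c$ exactly when

$$
(\beta_3,\dots,\beta_r)\in\bigcup_{\nu\le g(z^*)}e_{j,\nu}.
$$

Here $z^*=z_2$ for $j=1$, and $z^*=z_1$ for $2\le j\le r$. Thus, for each *cell* $(z_1,z_2)\in\mathbb Z_k^2$, exactly $2d(z_1,z_2)$ patterns in $\Omega$ remain uncovered, where

$$
d(z_1,z_2)=A-g(z_2)-(r-1)g(z_1).
$$

*Step 3: a transportation problem.* Give each pair $(i,z')$ a supply of $k-r$ and each cell a demand of $d(z_1,z_2)$. A pair may ship only to the four cells allowed by its boxes. We construct a fractional solution. Put

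$$
f(i,z)=\Big(1-\frac1k\Big)\omega(i,z)-(r-1)\mathbf 1\{\mu(i)=z\}.
$$

This is nonnegative because $(k-1)/2\ge r-1$. Moreover,

$$
\sum_zf(i,z)=k-r,\qquad s(z):=\sum_if(i,z)=A-\frac Ak-(r-1)g(z)\ge A-2r\ge1.
$$

Next put $\phi(z)=\frac12+\sum_{y=0}^z\big(g(y)-A/k\big)$. Since $\sum_{y=0}^zg(y)=\lceil(z+1)A/k-\frac12\rceil$, we have $0\le\phi\le1$ and $\phi(k-1)=\frac12$. Hence $\phi(z)-\phi(z-1)=g(z)-A/k$ for every $z\in\mathbb Z_k$.

The pair $(i,z')$ sends an amount $f(i,z_1)$ to the cells with first residue $z_1$. A fraction $\phi(z')/s(z_1)\in[0,1]$ of this amount goes to $(z_1,z'+1)$, and the rest goes to $(z_1,z')$. The cell $(z_1,z_2)$ then receives

$$
s(z_1)-\phi(z_2)+\phi(z_2-1)=d(z_1,z_2).
$$

All supplies and demands are integers, so the integrality theorem for flows gives an integral solution.

*Step 4: the corners for $j>r$.* Use the integral solution to assign each triple $(j,i,z')$ with $r<j\le k$ to an allowed cell, so that each cell receives $d(z_1,z_2)$ triples. Match the resulting $2d(z_1,z_2)$ quadruples $(j,i,z',\kappa)$ bijectively with the uncovered patterns of that cell. The cell and the pattern define the corner $\gamma_j(B)$ for $B=(i,z',\kappa,\tau)$.

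Deleting a coordinate $j>r$ leaves the first $r$ coordinates in place, and $\tau$ takes all values. Hence every remaining $c$ is covered. ∎

*Proof of Theorem 2.* Implied constants depend only on $k$.

*Step 1: labels.* Put $D=k|\mathcal B|$, and let $M$ be the largest integer with $|\Sigma|M^{1+kD}\le n$. Label $|\Sigma|M^{1+kD}$ of the variables bijectively by triples

$$
(\text{class},\text{color},\text{position})\in[M]\times\Sigma\times[M^k]^D.
$$

Call a variable *exceptional* if it is unlabelled, or if some coordinate of its position lies outside $(M^{k-1},M^k-M^{k-1}]$. There are $O(n/M)$ exceptional variables.

For a set $F$ of $k-1$ classes, let $\eta(F)\in\{0,\dots,M-1\}$ be their sum modulo $M$. View $\mathbb Z^D$ as $(\mathbb Z^k)^{\mathcal B}$. Let $v(F,B)$ have entries $(1,\eta(F),\dots,\eta(F)^{k-1})$ in block $B$ and zeros elsewhere.

If $G$ is a set of $k$ classes, the values $\eta(G\setminus\{i\})$ for $i\in G$ are distinct. By the Vandermonde determinant,

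$$
\{v(G\setminus\{i\},B):i\in G,\ B\in\mathcal B\}\ \text{ is a basis of }\mathbb R^D. \tag{9}
$$

*Step 2: gates.* Take classes $F=\{i_1<\dots<i_{k-1}\}$, positions $p_1,\dots,p_{k-1}$, and a box

$$
B=\prod_{s\le r}\{\sigma_s,\sigma_s'\}\times\prod_{s>r}\{\sigma_s\}\in\mathcal B.
$$

The order of each pair $\sigma_s,\sigma_s'$ is fixed once for each box. Define the variables

$$
y_s=(i_s,\sigma_s,p_s)\quad(s\le k-1),\qquad y_s'=(i_s,\sigma_s',p_s+v(F,B))\quad(s\le r).
$$

Whenever all these positions lie in the grid, put into $\mathcal H$ the product gate (6) with twins $y_s,y_s'$ for $s\le r$, helpers $y_{r+1},\dots,y_{2r+1}$, and $U=\{y_{2r+2},\dots,y_{k-1}\}$. There are enough variables by (8). The first term in (5) is

$$
\pi_h=\prod_{s\le r}(y_s'-y_s)\prod_{s>r}y_s.
$$

The number of gates satisfies

$$
|\mathcal H|\le\binom M{k-1}\frac{|\Sigma|^{k-1}}k\,M^{kD(k-1)}\le\frac{n^{k-1}}{k!}. \tag{10}
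$$

*Step 3: the accessible family.* Let $\mathcal C$ consist of all subsets of the following sets:

1. the $(k-2)$-sets;
2. the $(k-1)$-sets that contain an exceptional variable or two variables of the same class;
3. the variable set of a gate with one helper removed.

There are $O(n^{k-2})$ sets of the first kind and $O(n^{k-1}/M)$ of the second. A set of the third kind is determined by $B$, by $\eta(F)$, by the index of the removed helper, and by the other $k-2$ variables $y_s$. So there are $O(Mn^{k-2})$ of them. All these sets have fewer than $2k$ elements, and $M^2\le n$. Therefore

$$
|\mathcal C|=O(n^{k-1}/M). \tag{11}
$$

Every monomial in the variables of a gate equals $x_S$ or $x_Sx_e$ for some $S\in\mathcal C$. This proves condition (a).

By (5), every monomial of $\mathbf 1_h-\pi_h$ is $x_S$ for some $S\in\mathcal C$. Hence the space in condition (b) equals

$$
W=W(\mathcal C)+\sum_{h\in\mathcal H}\pi_h\mathcal P_1.
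$$

*Step 4: spanning.* The space $W(\mathcal C)$ contains $\mathcal P_{k-1}$. It also contains $x_T$ for every $k$-set $T$ with an exceptional variable or a repeated class.

It remains to fix classes $G=\{i_1<\dots<i_k\}$ and treat the sets $T$ that have one variable $(i_s,c_s,p_s)$ in each of these classes. For $j\in[k]$ and $s\le r$, let $\iota_j(s)=s$ if $s<j$, and $\iota_j(s)=s+1$ otherwise. Thus the $s$-th class of $G\setminus\{i_j\}$ is the $\iota_j(s)$-th class of $G$.

Choose linear functionals $\xi_1,\dots,\xi_k$ on $\mathbb R^D$ such that, for all $j$, all $B$ and all $s\le r$,

$$
\xi_{\iota_j(s)}\big(v(G\setminus\{i_j\},B)\big)=
\begin{cases}
+1&\text{if }\gamma_j(B)_s=\sigma_s',\\
-1&\text{if }\gamma_j(B)_s=\sigma_s.
\end{cases} \tag{12}
$$

They exist by (9), since each $\iota_j$ is injective and so each functional is prescribed at most once on each basis vector. Define the *height* of $T$ as $\sum_{s=1}^k\xi_s(p_s)$. We prove $x_T\in W$ by induction on the height, over these finitely many sets.

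We may assume that $T$ has no exceptional variable. By Lemma 2, its color vector satisfies $c_{-j}=\gamma_j(B)$ for some $j$ and $B$. Let $e$ be the variable of $T$ in class $i_j$, and put $v=v(G\setminus\{i_j\},B)$.

The entries of $v$ lie in $[0,M^{k-1}]$, so each position in $T$ stays in the grid when shifted by $\pm v$. Hence there is a gate $h$ with classes $G\setminus\{i_j\}$ and box $B$ such that $x_{T\setminus\{e\}}$ is a monomial of $\pi_h$. Expanding the product gives

$$
\pi_hx_e=\pm x_T+\sum_{T'}\pm x_{T'},
$$

where each $T'$ is obtained from $T$ by replacing at least one variable by its twin.

Replacing $y_s'$ by $y_s$ shifts a position by $-v$, and replacing $y_s$ by $y_s'$ shifts it by $v$. By (12), each such replacement lowers the height by one. So every $x_{T'}$ lies in $W$ by induction, and therefore $x_T\in W$.

This proves condition (b). Bounds (10) and (11) give the theorem with $\delta_k=1/(1+kD)$. ∎

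### A.4 Proof of Theorem 3

When $k$ is large, randomly chosen sum gates span most of the top-degree monomials. We repair the rare failures with a Turán system on the largest elements of each set, an idea taken from the recursive construction of Pikhurko (2025). We use the following result of that paper.

**Fact (Pikhurko, 2025).** *There is an absolute constant $C$ such that $T(n,j)\le\frac Cj\binom n{j-1}$ for all $1\le j\le n$.*

Let $\mathcal T_j$ be a Turán system for $j$-sets that satisfies this bound, with $\mathcal T_1=\{\emptyset\}$. Fix $0<\epsilon<1/4$ and put

$$
t=\lceil12/\epsilon^4\rceil,\qquad k_2=\lceil\epsilon k\rceil,\qquad k_1=k-k_2-3t-2,\qquad\Lambda=\frac1k\binom n{k-1}.
$$

Implied constants may depend on $\epsilon$. For sets, $X<Y$ means that every element of $X$ is smaller than every element of $Y$. Divide $[n]$ into consecutive *blocks* of size $t$, the last one possibly shorter.

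*Step 1: random choices.* Select each $(k_1-1)$-set $S$ independently with probability $\theta=(1+\epsilon)t/k_1$. Give it an independent uniform vector $\zeta(S)\in\{\pm1\}^t$. Call a $k_1$-set $K$ *bad* if the vectors of its selected $(k_1-1)$-subsets do not span $\mathbb R^t$. We claim that

$$
\Pr(K\text{ is bad})\le\epsilon^2. \tag{13}
$$

The number of selected subsets of $K$ has mean $(1+\epsilon)t$ and variance at most $2t$. By Chebyshev's inequality, it is below $(1+\epsilon/2)t$ with probability at most $8/(\epsilon^2t)$.

A uniform sign vector lies in a given subspace of codimension $c$ with probability at most $2^{-c}$, since some $t-c$ coordinates determine the others (Odlyzko, 1988). So the number of independent sign vectors needed to span $\mathbb R^t$ is at least $t$ and has mean at most $\sum_{c=1}^t(1-2^{-c})^{-1}\le t+2$. By Markov's inequality, it exceeds $(1+\epsilon/2)t$ with probability at most $4/(\epsilon t)$. The two probabilities sum to at most $12/(\epsilon^2t)$, which proves (13).

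*Step 2: gates.* Consider all tuples $Y<Q<S<Z$ in which $Y$ is a block, $|Q|=3t+1$, $S$ is selected, and $|Z|=k_2$. For each tuple, put into $\mathcal H$ the sum gate (7) on the variables $y_1,\dots,y_t$ of $Y$, with signs $\zeta(S)$, helpers $Q$, and $U=S\cup Z$. Write

$$
\pi_h=x_{Q\cup S\cup Z}\sum_{i=1}^t\zeta_i(S)y_i.
$$

The $(k-1)$-sets $\{y\}\cup Q\cup S\cup Z$ with $y\in Y$ are distinct for different tuples. So there are at most $\binom n{k-1}/t$ tuples before selection, and

$$
\mathbb E|\mathcal H|\le\frac\theta t\binom n{k-1}=\Big(\frac{1+\epsilon}{1-\epsilon}+o(1)\Big)\Lambda. \tag{14}
$$

*Step 3: the accessible family.* Let $\mathcal C=\mathcal C_1\cup\mathcal C_2\cup\mathcal C_3$, defined as follows.

First, let $\mathcal C_1=\mathcal T_1\cup\dots\cup\mathcal T_{k-1}$. Then $\mathcal P_{k-1}\subseteq W(\mathcal C_1)$. Since $k=o(n)$,

$$
|\mathcal C_1|\le\frac C{n+1}\sum_{j\le k-1}\binom{n+1}j=O(k\Lambda/n)=o(\Lambda).
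$$

Second, let $\mathcal C_2$ consist of the sets $Y'\cup Q'\cup S\cup Z$ with $Y'\subseteq Y$ and $Q'\subsetneq Q$, over all gates. Such a set is determined by the pattern of $Y'$ within its block and by the set $\{\min Y\}\cup Q'\cup S\cup Z$. The latter has at most $k-2$ elements. It determines $S$, by counting from the largest element, and $S$ must be selected. Hence

$$
\mathbb E|\mathcal C_2|\le2^t\theta N_{n,k-2}=O(k\Lambda/n)=o(\Lambda).
$$

Third, let $\mathcal T'$ be the image of $\mathcal T_{k_2}$ under an independent uniform permutation of $[n]$. It contains each $(k_2-1)$-set with probability at most $C/k_2$.

For $P<K$ with $|P|=3t+2$ and $|K|=k_1$, call $(P,K)$ *defective* if $K$ is bad or the two smallest elements of $P$ lie in the same block. Let $\mathcal C_3$ consist of the sets $P\cup K\cup Z'$ with $P<K<Z'$, $(P,K)$ defective, and $Z'\in\mathcal T'$. At most $t\binom n{k-2}$ sets of size $k-1$ have their two smallest elements in one block. By (13),

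$$
\mathbb E|\mathcal C_3|\le\frac C{k_2}\Big(\epsilon^2\binom n{k-1}+t\binom n{k-2}\Big)\le(C\epsilon+o(1))\Lambda.
$$

The family $\mathcal C$ is accessible. Indeed, every nonempty member of size at most $k-1$ is a member of $\mathcal C_1$ plus one element. Every larger member lies in $\mathcal C_2$ with $Y'\ne\emptyset$, and we can delete an element of $Y'$.

*Step 4: conditions (a) and (b).* Every monomial of $h_+$ has the form $x_{Y'\cup Q'\cup S\cup Z}$ with $Y'\subseteq Y$ and $Q'\subseteq Q$. Removing at most one helper gives a member of $\mathcal C_2$. This proves (a).

By (5) and (7), $\mathbf 1_h$ equals $\pm\pi_h$, plus a term of degree $k-2$, plus a combination of monomials indexed by $\mathcal C_2$. So the space in (b) again equals $W=W(\mathcal C)+\sum_h\pi_h\mathcal P_1$.

Write an arbitrary $k$-set as $T=P\cup K\cup Z$, where $P<K<Z$ have sizes $3t+2$, $k_1$ and $k_2$. If $(P,K)$ is defective, then $x_T\in W(\mathcal C_3)$, because $Z$ contains a member of $\mathcal T'$.

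Otherwise, let $Y$ be the block of $\min P$ and put $Q=P\setminus\{\min P\}$, so that $Y<Q$. Each selected $S=K\setminus\{e\}$ gives a gate $h$ with

$$
\pi_hx_e=x_{Q\cup K\cup Z}\sum_{i=1}^t\zeta_i(S)y_i.
$$

These sign vectors span $\mathbb R^t$, so $x_T\in W$. This proves (b) for every outcome of the random choices.

By (14) and Step 3, some outcome has size at most

$$
\Big(\frac{1+\epsilon}{1-\epsilon}+C\epsilon+o(1)\Big)\Lambda.
$$

Since $\epsilon$ can be taken arbitrarily small, the theorem follows. ∎

### A.5 Proof of Theorem 4

The upper bound on $m_{\mathrm{ReLU}}$ follows from Proposition 1(i) and Theorems 2 and 3. For $m_{\mathrm{quad}}$, apply these results to $-q$ and use $-\ell_+=\min_{y\in\{0,1\}}(-y\ell)$.

For the lower bounds, note that there are finitely many activation patterns on the cube. For each pattern, the functions computed by ReLU networks of width $m$ lie in a subspace of dimension at most $(m+1)(n+1)$. For quadratizations, the corresponding dimension is at most $m(n+1)+N_{n,2}$.

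A real vector space is not a finite union of proper subspaces, so in each case one of these subspaces contains $\mathcal P_k$. Since $N_{n,2}=o(N_{n,k})$, both cases give $m\ge(1-o(1))N_{n,k}/(n+1)$. ∎
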